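# The complexity of stochastic incremental algorithms with Nesterov smoothing in the absence of Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to one logarithmic factor, the dimension-free number of proximal steps needed to minimize an average of $m$ proper, convex and lower semicontinuous functions, possibly composed with linear operators. No Lipschitz constant is assumed. The functions need only be bounded above near a known point, and this defines a quantity $Q$ proportional to the inverse of the accuracy $\varepsilon$. For extended-valued summands the complexity is $\sqrt m\,Q+mQ^{2/3}$. If every summand exceeds its infimum by at most $U$ on the feasible set, it is
$$\min\big\{\Gamma Q^2,\ \sqrt m\,Q+\Gamma^{1/3}(mQ)^{2/3}\big\},\qquad \Gamma=\min\{m,U/\varepsilon\}.$$
The main upper bound comes from a stochastic incremental algorithm that learns a smoothing parameter and a sampling probability for each summand and returns an exactly feasible point. The lower bound holds for all randomized algorithms, whichever smoothings, mirror maps or Bregman-proximal steps they use.

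**Keywords.** Nesterov smoothing, incremental algorithm, stochastic algorithm, proximal point algorithm, non-Lipschitz optimization, oracle complexity

## 1 Introduction

Nesterov [16] showed that a nonsmooth convex function with an accessible smooth approximation can be minimized in $O(1/\varepsilon)$ steps, against $O(1/\varepsilon^2)$ for subgradient methods. Incremental methods, which treat one summand of a large sum at a time, have been combined with proximal steps [3], with mirror descent [5] and with smoothing [6]. For Lipschitz summands their limits are known. Woodworth and Srebro [20] proved that minimizing an average of $m$ functions with Lipschitz constant $\ell$ over a ball of radius $R$ takes, up to a logarithm,
$$\min\{Q^2,\ m+\sqrt m\,Q\},\qquad Q=\ell R/\varepsilon, \tag{1}$$
proximal steps.

Proximal steps also make sense for indicator functions, logarithms and entropies, which are not Lipschitz continuous. Bitterlich and Grad [4] proposed stochastic incremental mirror descent with Nesterov smoothing in order to dispense with Lipschitz continuity, and obtained the rate $O(1/\sqrt k)$. They asked for acceleration, and for methods that handle several general proximable terms composed with linear operators. Their smoothed summands, however, have the form $\max_{u\in D}\{\langle Ax,u\rangle-\phi(u)\}$ with $D$ compact. Such a function is Lipschitz continuous on its domain with constant $\|A\|\max_{u\in D}\|u\|$, and a bound on this constant enters their estimates. So the cost of dropping the assumption remained to be found.

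Other works replace Lipschitz continuity by relative continuity or growth conditions [12, 13, 14], or use an interior point to minimize a single general convex function [18]. Stochastic primal-dual methods [9, 15] accept extended-valued summands, with bounds in terms of a dual solution. To our knowledge, no counterpart of (1) was available.

In this paper we prove such a counterpart, Theorem 2.4. For summands with values in $[0,1]$ on a convex set lying between two concentric balls of comparable radii, it gives the following worst-case orders, up to a logarithm.

| number of summands | complexity |
|---|---|
| $2\le m\le\varepsilon^{-2/3}$ | $m^{1/2}\varepsilon^{-1}$ |
| $\varepsilon^{-2/3}\le m\le\varepsilon^{-1}$ | $m\,\varepsilon^{-2/3}$ |
| $\varepsilon^{-1}\le m\le\varepsilon^{-3}$ | $m^{2/3}\varepsilon^{-1}$ |
| $\varepsilon^{-3}\le m$ | $\varepsilon^{-3}$ |

Thus dropping Lipschitz continuity costs at most a logarithm while $m\le\varepsilon^{-2/3}$, and a polynomial factor afterwards. For extended-valued summands the second row persists for all larger $m$. At $m=1/\varepsilon$ the Lipschitz complexity is $\varepsilon^{-3/2}$, existing techniques give $\varepsilon^{-2}$ (Remark 3.7), and the true order is $\varepsilon^{-5/3}$. Plain sampling suffices in the last row. Our main contribution is one algorithm attaining the first three rows, together with matching lower bounds. This algorithm also answers both questions of [4] in the Euclidean setting, under the interior point condition (3) below.

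Besides [20], the closest result is due to Carmon, Jambulapati, Jin and Sidford [8]. They obtained the order $m\varepsilon^{-2/3}+\sqrt m/\varepsilon$ for the *maximum* of $m$ Lipschitz and mildly smooth functions. Our lower bound combines their chain with randomly assigned links and the parallel chains of [20]. We place the chains in trees, which keeps all summands bounded on a feasible set known in advance.

Our algorithm is a variant of the proximal method of multipliers [19], with subproblems solved by the method of [9]. Individual penalty parameters go back to Powell [17]. Charging exceptional coordinates to an energy is reminiscent of [10], damping in place of a line search appears in [7], and contraction towards an interior point is classical (see [11, 18]). The new ingredient is a rule for discarding multipliers and refining the smoothing that controls every individual residual while keeping the total sampling weight of order $m$.

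## 2 Preliminaries

All spaces are Euclidean, and $\mathbb B$ is the closed unit ball. For a nonempty closed convex set $C$ we write $\iota_C$ for its indicator function and $P_C$ for the projection onto it. We put $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute.

Let $f$ be proper, convex and lower semicontinuous, and let $\gamma>0$. The Nesterov smoothing of $f$ with quadratic prox-function is the Moreau envelope
$$f^\gamma(v)=\max_y\Big\{\langle v,y\rangle-f^*(y)-\frac\gamma2\|y\|^2\Big\}=\min_w\Big\{f(w)+\frac1{2\gamma}\|v-w\|^2\Big\}.$$
The minimum is attained at $w=\operatorname{Prox}_{\gamma f}(v)$, and computing this point is a *proximal step*. The function $f^\gamma$ is convex with $(1/\gamma)$-Lipschitz gradient, and (see [2])
$$\nabla f^\gamma(v)=(v-w)/\gamma\in\partial f(w). \tag{2}$$

**Problem 2.1.** *Consider*
$$F_*=\min_{x\in C}F(x),\qquad F(x)=\frac1m\sum_{i=1}^mf_i(A_ix),$$
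*where $C\subseteq\mathbb R^n$ is closed and convex, $0\in C\subseteq R\mathbb B$, the operators $A_i:\mathbb R^n\to\mathbb R^p$ are linear with $\|A_i\|\le1$, and the functions $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. For given $r,V>0$, the numbers $v_i=\sup_{\|w\|\le r}f_i(w)$ are finite and*
$$\frac1m\sum_{i=1}^mv_i\le F_*+V. \tag{3}$$
*For given $U\in[V,+\infty]$,*
$$f_i(A_ix)\le f_i(w)+U\qquad\text{for all }i,\ x\in C,\ w\in\mathbb R^p. \tag{4}$$

A minimizer $x^*$ exists by compactness. For an accuracy $\varepsilon>0$ we write throughout
$$Q=\frac{VR}{r\varepsilon},\qquad\Gamma=\min\Big\{m,\frac U\varepsilon\Big\}.$$

**Remark 2.2.** Condition (4) is void for $U=+\infty$. Condition (3) holds for some $r$ and $V$ whenever $0$ is interior to every $\operatorname{dom}f_i$. After a translation it is therefore a quantitative form of the usual interior point qualification. If the $f_i$ are $\ell$-Lipschitz, one may take $r=R$ and $V=2\ell R$, which gives the $Q$ of (1) up to a factor $2$. If $A_i=I$, $r\mathbb B\subseteq C$ and $f_i:C\to[0,1]$ is extended by $+\infty$, one may take $U=V=1$.

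**Definition 2.3.** A *query* consists of an index $i$ and a proper, convex and lower semicontinuous function $\psi$. Its answer is the minimizer $w$ of $f_i+\psi$ of least norm, together with $f_i(w)$ and $\partial f_i(w)$, or the statement that no finite minimum is attained.

The *complexity* $\mathcal N=\mathcal N(m,r,R,V,U,\varepsilon)$ is the least $T$ with the following property. For all dimensions and all admissible $C$ and $A_i$, there is a randomized algorithm that knows these data and, on every instance of Problem 2.1, makes at most $T$ queries and returns $\hat x\in C$ satisfying $F(\hat x)\le F_*+\varepsilon$ with probability at least $2/3$.

A quadratic $\psi$ gives a proximal step, a Bregman distance gives a Bregman-proximal step, and $\psi=\iota_{\{v\}}$ gives the value and all subgradients at $v$. The choice $\psi=(\gamma b)^*(v-\cdot)$ evaluates the Nesterov smoothing with an arbitrary prox-function $b$.

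**Theorem 2.4.** *There are absolute constants $c,c'>0$ such that, for $m\ge2$, $R\ge2r$ and $0<80\varepsilon\le V\le U\le+\infty$,*
$$c\,\Phi\le\mathcal N\le c'\,\Phi\log(mQ),\qquad\Phi=\min\big\{\Gamma Q^2,\ \sqrt m\,Q+\Gamma^{1/3}(mQ)^{2/3}\big\}.$$
*The upper bound uses only ordinary proximal steps.*

The proof is completed in Section 5. In our setting $f-f^\gamma$ need not be uniformly small, or even finite. The following observation replaces that estimate.

**Lemma 2.5.** *Let $x\in C$, $\delta>0$ and $\hat x=x/(1+\delta)$. Then $\hat x\in C$, and $\|A_ix-w\|\le\delta r$ implies*
$$(1+\delta)f_i(A_i\hat x)\le f_i(w)+\delta v_i.$$

*Proof.* Use $0\in C$, convexity and the identity $A_i\hat x=\frac1{1+\delta}\,w+\frac\delta{1+\delta}\cdot\frac{A_ix-w}\delta$. □

## 3 A stochastic incremental algorithm with adaptive Nesterov smoothing

We begin with the smooth subproblem. Given $\tau>0$, $z\in C$, shifts $e_i\in\mathbb R^p$ and weights $b_i\ge1$, put $\gamma_i=\tau/b_i^2$ and $S=\sum_ib_i$, and consider
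$$\min_{x\in C}\Big\{\frac12\|x-z\|^2+\tau\sum_{i=1}^mf_i^{\gamma_i}(A_ix+e_i)\Big\}. \tag{5}$$
Define
$$Y_i(x)=\tau\nabla f_i^{\gamma_i}(A_ix+e_i),\qquad G(x)=\sum_iA_i^*Y_i(x).$$
Then $Y_i$ is $b_i^2$-Lipschitz and $G$ is $S^2$-Lipschitz. For a tolerance $0<\eta\le R^2$ we seek $x\in C$ with
$$\langle x-z+G(x),x-u\rangle\le\eta\qquad\text{for all }u\in C. \tag{6}$$
The next algorithm is the stochastic primal-dual method of [9], followed by a test. We include its analysis for completeness.

**Algorithm 3.1**

Put $p_i=b_i/S$, $\theta=1-1/(2S)$ and $T=\lceil2S\log(384S^{11}R^4/\eta^2)\rceil$.

1. Set $x^0=z$, $y_i^0=Y_i(z)$ for all $i$, and $\Delta^0=0$.
2. For $t=0,\dots,T-1$, set
$$x^{t+1}=P_C\Big(\frac{z+Sx^t-\sum_jA_j^*y_j^t-\theta\Delta^t}{1+S}\Big).$$
Draw $i$ with probability $p_i$, keep $y_j^{t+1}=y_j^t$ for $j\ne i$, and set
$$y_i^{t+1}=\tau\nabla f_i^{(1+b_i)\gamma_i}\big(A_ix^{t+1}+e_i+y_i^t/b_i\big),\qquad\Delta^{t+1}=A_i^*(y_i^{t+1}-y_i^t)/p_i.$$
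3. Set $x=P_C(z-G(x^T))$. If $2R\|G(x)-G(x^T)\|\le\eta$, return $x$. Otherwise start again with fresh random indices.

**Lemma 3.2.** *The output of Algorithm 3.1 satisfies (6). The expected number of proximal steps is $O(S\log(2SR^2/\eta))$.*

*Proof.* The projection in step 3 gives $\langle x-z+G(x^T),x-u\rangle\le0$ for $u\in C$. As $\|x-u\|\le2R$, the test implies (6).

Let $x^\circ=P_C(z-G(x^\circ))$ be the solution of (5). Fix $t$ and condition on the past. Write
$$\xi=x^t-x^\circ,\qquad\chi_i=y_i^t-Y_i(x^\circ),\qquad\Delta=\Delta^t,$$
and use primes for the same quantities at time $t+1$. Let $\hat\chi_i$ be the value that $\chi_i'$ takes if $i$ is drawn. The variational inequalities for $x^{t+1}$ and $x^\circ$ give
$$\Big\langle\xi'+S(\xi'-\xi)+\sum_iA_i^*\chi_i+\theta\Delta,\ \xi'\Big\rangle\le0. \tag{7}$$
By (2) and the monotonicity of $\partial f_i$,
$$\big\langle b_i^{-2}\hat\chi_i+b_i^{-1}(\hat\chi_i-\chi_i)-A_i\xi',\ \hat\chi_i\big\rangle\le0. \tag{8}$$
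The vector $\xi'$ does not depend on the index drawn. Moreover,
$$\mathbb E\Delta'=\sum_iA_i^*(\hat\chi_i-\chi_i),\qquad\frac{\mathbb E\|\Delta'\|^2}{2S}\le\sum_i\frac{\|\hat\chi_i-\chi_i\|^2}{2b_i},$$
$$\mathbb E\|\chi_i'\|^2=p_i\|\hat\chi_i\|^2+(1-p_i)\|\chi_i\|^2.$$
Put $c_i=\big(b_i^{-2}+(2b_i)^{-1}\big)/p_i\le3S/(2b_i^2)$ and
$$W=\Big(1+\frac S2\Big)\|\xi\|^2-\langle\Delta,\xi\rangle+\frac{\|\Delta\|^2}{2S}+\sum_ic_i\|\chi_i\|^2\ \ge\ \|\xi\|^2.$$
Add (7) and all the inequalities (8), and use $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$. This yields
$$\begin{aligned}\mathbb EW'&\le\frac S2\|\xi\|^2-\frac S2\|\xi'-\xi\|^2-\theta\langle\Delta,\xi'\rangle+\sum_i(c_i-b_i^{-2})\|\chi_i\|^2\\&\le\frac S2\|\xi\|^2-\theta\langle\Delta,\xi\rangle+\frac{\theta^2\|\Delta\|^2}{2S}+\theta\sum_ic_i\|\chi_i\|^2\ \le\ \theta W,\end{aligned}$$
where the last step uses $S/2\le\theta(1+S/2)$.

Initially $\|\xi\|\le2R$ and $\|\chi_i\|\le b_i^2\|\xi\|$, so $W\le12S^3R^2$. Hence
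$$\mathbb E\|x^T-x^\circ\|^2\le12S^3R^2e^{-T/(2S)}\le\frac12\Big(\frac\eta{4RS^4}\Big)^2.$$
In step 3 we have $\|x-x^\circ\|\le S^2\|x^T-x^\circ\|$, and so $\|G(x)-G(x^T)\|\le2S^4\|x^T-x^\circ\|$. By Markov's inequality the test is passed with probability at least $1/2$. One attempt takes at most $T+3m$ proximal steps, and $m\le S$. □

In the main algorithm, $e_i$ accumulates the differences between $A_ix$ and the proximal points of $f_i$. When $e_i$ becomes too large it is discarded. From then on $f_i$ is smoothed less, sampled more often and held to a smaller threshold. Steps are damped so that no $e_i$ can jump far past its threshold.

**Algorithm 3.3**

Choose $K\ge1$ and put
$$\tau=\frac{2R^2}{mK\varepsilon},\qquad\rho=\frac{KR}{16Q},\qquad\eta=\frac{R^2}{4K}.$$
Set $z_0=0$, $\Lambda_0=0$, and $e_{i,0}=0$, $b_{i,0}=1$ for all $i$. For $k=0,1,\dots$, as long as $\Lambda_k<K$:

1. Obtain $x_k$ from Algorithm 3.1 with the data $z_k,e_{i,k},b_{i,k}$.
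2. For all $i$, with $\gamma_{i,k}=\tau/b_{i,k}^2$, set
$$w_{i,k}=\operatorname{Prox}_{\gamma_{i,k}f_i}(A_ix_k+e_{i,k}),\qquad d_{i,k}=A_ix_k-w_{i,k}.$$
3. Let $\beta_k$ be the largest number in $(0,1]$ with $\beta_k\sqrt{b_{i,k}}\,\|d_{i,k}\|\le3\rho$ for all $i$. Set
$$z_{k+1}=z_k+\beta_k(x_k-z_k),\qquad\Lambda_{k+1}=\Lambda_k+\beta_k.$$
4. For all $i$, put $\tilde e_{i,k}=e_{i,k}+\beta_kd_{i,k}$ and
$$(e_{i,k+1},b_{i,k+1})=\begin{cases}(\tilde e_{i,k},\,b_{i,k})&\text{if }\sqrt{b_{i,k}}\,\|\tilde e_{i,k}\|\le\rho,\\(0,\,4b_{i,k})&\text{otherwise.}\end{cases}$$

If $N$ iterations were performed, return
$$\hat x_N=\frac1{\Lambda_N+8\rho/r}\sum_{k<N}\beta_kx_k.$$

**Theorem 3.4.** *For Problem 2.1, Algorithm 3.3 has the following properties with probability one.*

*(a) It stops after $N\le2K+16Q/\sqrt K$ iterations. If $K^3\ge343\,UQ^2/(m\varepsilon)$, then $N\le2K$.*

*(b) At all times $\sum_ib_{i,k}\le m+3072\,Q^2/K^2$.*

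*(c) The output belongs to $C$ and satisfies $F(\hat x_N)\le F_*+\varepsilon$.*

*Proof.* Each call of Algorithm 3.1 terminates almost surely, and the rest of the argument is deterministic. By construction $z_k\in C$ and $\sqrt{b_{i,k}}\|e_{i,k}\|\le\rho$. Define
$$E_k=\frac12\|z_k-x^*\|^2+\sum_i\Big(\frac{b_{i,k}^2}2\|e_{i,k}\|^2+\frac{\rho^2}6(b_{i,k}-1)\Big).$$

*One iteration.* We omit the index $k$. By (2), $y_i:=Y_i(x)=b_i^2(e_i+d_i)$ belongs to $\tau\partial f_i(w_i)$. Together with (6) this gives
$$\begin{aligned}\tau\sum_i\big(f_i(w_i)-f_i(A_ix^*)\big)&\le\langle G(x),x-x^*\rangle-\sum_i\langle y_i,d_i\rangle\\&\le\eta-\langle x-z,x-x^*\rangle-\sum_i\langle y_i,d_i\rangle.\end{aligned} \tag{9}$$
Since $0<\beta\le1$, expanding squares gives
$$\frac12\|z+\beta(x-z)-x^*\|^2-\frac12\|z-x^*\|^2\le\beta\langle x-z,x-x^*\rangle,$$
$$\frac{b_i^2}2\big(\|\tilde e_i\|^2-\|e_i\|^2\big)\le\beta\langle y_i,d_i\rangle-\frac\beta2b_i^2\|d_i\|^2.$$
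Discarding $\tilde e_i$ removes $b_i^2\|\tilde e_i\|^2/2>b_i\rho^2/2$ from the energy, while quadrupling $b_i$ adds exactly $b_i\rho^2/2$. So the second case of step 4 does not increase the energy. Combining these facts with (9), we obtain
$$E_{k+1}+\beta_k\tau\sum_i\big(f_i(w_{i,k})-f_i(A_ix^*)\big)+\frac{\beta_k}2\sum_ib_{i,k}^2\|d_{i,k}\|^2\le E_k+\beta_k\eta. \tag{10}$$

*The residuals.* Suppose that at least $N\ge1$ iterations are performed. Then $\Lambda_N<K+1\le2K$. Fix $i$. The indices $k<N$ with $b_{i,k}=4^j$ form an interval, and $e_i$ vanishes at its start. The sum of $\beta_kd_{i,k}$ over this interval therefore equals the last vector $\tilde e_{i,k}$ formed in it. By step 3, that vector has norm at most $(\rho+3\rho)2^{-j}$. Summing over $j$ gives
$$\Big\|\sum_{k<N}\beta_k(A_ix_k-w_{i,k})\Big\|\le8\rho\qquad\text{for every }i.$$
Apply Lemma 2.5 to the $\beta$-weighted averages of the $x_k$ and of the $w_{i,k}$, with $\delta=8\rho/(r\Lambda_N)$. It shows that $\hat x_N\in C$ and, with Jensen's inequality and (3), that
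$$m\Big(\Lambda_N+\frac{8\rho}r\Big)\big(F(\hat x_N)-F_*\big)\le\sum_{k<N}\beta_k\sum_i\big(f_i(w_{i,k})-f_i(A_ix^*)\big)+\frac{8m\rho V}r. \tag{11}$$

*Conclusion.* Our parameters satisfy $E_0\le R^2/2$, $\Lambda_N\eta\le R^2/2$ and $8\tau m\rho V/r=R^2$. Summing (10) and inserting (11), we find
$$\tau m\Lambda_N\big(F(\hat x_N)-F_*\big)+\frac{\rho^2}6\sum_i(b_{i,N}-1)+\frac12\sum_{k<N}\beta_k\sum_ib_{i,k}^2\|d_{i,k}\|^2\le2R^2. \tag{12}$$
All three terms on the left are nonnegative. The second gives (b), because $R/\rho=16Q/K$.

Let $D=\{k<N:\beta_k<1\}$. For $k\in D$ some $i$ satisfies $\beta_k^2b_{i,k}\|d_{i,k}\|^2=9\rho^2$. As $b_{i,k}\ge1$, the third term of (12) gives $\sum_{k\in D}1/\beta_k\le4R^2/(9\rho^2)$. By the Cauchy–Schwarz inequality,
$$|D|^2\le\Big(\sum_{k\in D}\beta_k\Big)\Big(\sum_{k\in D}\frac1{\beta_k}\Big)\le\frac{8KR^2}{9\rho^2}\le\frac{256Q^2}K.$$
At most $2K$ iterations have $\beta_k=1$. This proves termination and the first part of (a). At termination $\Lambda_N\ge K$, so the first term of (12) gives (c).

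Finally, the hypothesis in the second part of (a) implies $2\tau U\le3\rho^2$, since $343>1024/3$. Omitting $k$ again, compare $w_i$ with $A_ix$ in the minimization that defines $w_i$:
$$\tau f_i(w_i)+\frac{b_i^2}2\|e_i+d_i\|^2\le\tau f_i(A_ix)+\frac{b_i^2}2\|e_i\|^2.$$
By (4) it follows that $b_i\|e_i+d_i\|^2\le2\tau U+\rho^2\le4\rho^2$. Hence $\sqrt{b_i}\|d_i\|\le3\rho$ for every $i$, and $D$ is empty. □

**Corollary 3.5.** *Let $Q\ge1$ and $K=\max\{1,\ Q/\sqrt m,\ 7(\Gamma Q^2/m)^{1/3}\}$. Then Algorithm 3.3 returns a point of $C$ with error at most $\varepsilon$ after an expected number of*
$$O\Big(\big(m+\sqrt m\,Q+\Gamma^{1/3}(mQ)^{2/3}\big)\log(2mQ)\Big)$$
*proximal steps. The same bound holds for the projections onto $C$ and for the applications of individual operators $A_i$ and $A_i^*$.*

*Proof.* If $\Gamma=U/\varepsilon$, then $N\le2K$. If $\Gamma=m$, then $K^{3/2}\ge7^{3/2}Q>16Q$, so $N\le3K$. In both cases $\sum_ib_{i,k}\le3073m$ and $K\le7Q$. By Lemma 3.2, each iteration has conditional expected cost $O(m\log(2mQ))$. For the last assertion, the sum $\sum_jA_j^*y_j^t$ is updated rather than recomputed. □

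When $m>UQ^2/\varepsilon$, even one pass over the summands is too expensive. To cover this range we record what the standard stochastic proximal analysis gives when combined with Lemma 2.5. We claim no novelty for it.

**Proposition 3.6.** *Let $U<+\infty$, $\varepsilon\le V$, $\delta=\varepsilon/(2V)$ and $\gamma=\delta^2r^2/(4U)$. Starting from $x_0=0$, draw independent uniform indices $i_k$ and set*
$$x_{k+1}=P_C\big(x_k-\gamma A_{i_k}^*\nabla f_{i_k}^\gamma(A_{i_k}x_k)\big).$$
*Let $N\ge16UQ^2/\varepsilon$, $\bar x=\frac1N\sum_{k<N}x_k$ and $\hat x=\bar x/(1+\delta)$. Then $\mathbb EF(\hat x)\le F_*+\varepsilon$.*

*Proof.* Write $i=i_k$, $w=\operatorname{Prox}_{\gamma f_i}(A_ix_k)$ and $d=A_ix_k-w$. By (2),
$$\begin{aligned}\frac12\|x_{k+1}-x^*\|^2-\frac12\|x_k-x^*\|^2&\le-\langle d,w-A_ix^*\rangle-\frac12\|d\|^2\\&\le-\gamma\big(f_i^\gamma(A_ix_k)-f_i(A_ix^*)\big).\end{aligned}$$
Summation and convexity give $\mathbb E\frac1m\sum_if_i^\gamma(A_i\bar x)\le F_*+R^2/(2\gamma N)\le F_*+\varepsilon/2$.

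We claim that $(1+\delta)f_i(A_i\hat x)\le f_i^\gamma(A_i\bar x)+\delta v_i$ for every $i$. Let $w=\operatorname{Prox}_{\gamma f_i}(A_i\bar x)$. If $\|A_i\bar x-w\|\le\delta r$, apply Lemma 2.5. Otherwise $f_i^\gamma(A_i\bar x)\ge f_i(w)+2U$, while (4) gives
$$(1+\delta)f_i(A_i\hat x)\le f_i(w)+U+\delta(v_i+U).$$
The claim follows because $\delta\le1$. Average it over $i$ and use (3). □

**Remark 3.7.** An accelerated variance-reduced method [1], applied with the common smoothing parameter of Proposition 3.6, has leading cost $\sqrt{mU/\varepsilon}\,Q$. For primal-dual methods, (3) bounds a dual solution only by $\sum_i\|y_i\|\le mV/r$. Estimates in terms of its Euclidean norm then give the order $mQ$. Together these approaches need $(\Gamma Q^2/m)^{1/2}$ passes over the summands, up to logarithms. Algorithm 3.3 needs $(Q^2/m)^{1/2}+(\Gamma Q^2/m)^{1/3}$ passes when $m\le\Gamma Q^2$.

## 4 Lower bounds for arbitrary smoothings and mirror maps

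The hard instances consist of $M$ chains with $L$ links each. The links of a chain must be found in order, and each is hidden in one of $g$ summands.

**Theorem 4.1.** *Assume the hypotheses of Theorem 2.4 and put $q=Q/160\ge1$. Let $M,L\ge1$ and $g\ge2$ be integers with $Mg\le m$. Suppose that one of the following holds:*

*(a) $g=2$ and $ML^2\le q^2$;*

*(b) $g\le U/(20\varepsilon)$ and $ML^3\le q^2$.*

*Then $\mathcal N>MgL/64$, already for instances with $A_i=I$ and $r\mathbb B\subseteq C=\operatorname{dom}f_i$ for all $i$.*

*Proof.* By scaling, assume $r=1$ and $R\ge2$. Set
$$(\mu,h)=\begin{cases}(0,\ 80\sqrt L\,\varepsilon/V)&\text{in case (a),}\\(3,\ 80L\varepsilon/V)&\text{in case (b),}\end{cases}\qquad\lambda=\frac{10g\varepsilon}h,\qquad\sigma=\frac h{4L}.$$
In both cases $MLh^2\le R^2/4$.

*The feasible set.* Let $J$ be a large integer, specified below. A point $x$ has one distinguished coordinate $t$, and we write $s(x)=t+3/2$. It has one further coordinate for each pair consisting of an index $c\in\{1,\dots,M\}$ and a nonempty word of length at most $L$ over $\{1,\dots,J\}$.

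A *route* $\pi=(\pi_1,\dots,\pi_M)$ consists of $M$ words of length $L$. Let $u^\pi_{c,j}(x)$ be the coordinate of $x$ indexed by $c$ and the first $j$ letters of $\pi_c$, and put $u^\pi_{c,0}\equiv h$. Let $x_\pi$ be the point with $s=0$, with all the coordinates $u^\pi_{c,j}$ equal to $h$, and with all remaining coordinates zero. Define
$$C=\operatorname{conv}\big(\mathbb B\cup\{x_\pi:\pi\text{ a route}\}\big).$$
This compact set is the same for all our instances. Since $\|x_\pi\|^2\le9/4+R^2/4\le R^2$, we have $\mathbb B\subseteq C\subseteq R\mathbb B$. Also $s\ge0$ on $C$, and $1/2\le s\le5/2$ on $\mathbb B$.

*The functions.* Draw a uniformly random route $\pi$. Independently, draw *owners* for each $c$: put $o_{c,0}=1$ and, for $j=1,\dots,L$, choose $o_{c,j}$ uniformly in $\{1,\dots,g\}\setminus\{o_{c,j-1}\}$. Define the *links*
$$\ell_{c,j}=u^\pi_{c,j-1}-u^\pi_{c,j}-\mu s-\sigma\qquad(1\le j\le L)$$
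and the functions
$$f_{c,i}=\frac V5s+\lambda\sum_{j\ge1:\,o_{c,j}=i}(\ell_{c,j})_++\iota_C\qquad(1\le c\le M,\ 1\le i\le g).$$
Take $\lfloor m/(Mg)\rfloor$ copies of each $f_{c,i}$, and let the remaining summands be $\iota_C$. If $F_0$ is the average of the $f_{c,i}$, then $F_0/2\le F\le F_0$. All summands are nonnegative and vanish at $x_\pi$, so $F_*=0$.

*Verification of (3) and (4).* For any route $\pi'$, the sequence $u^\pi_{c,0}(x_{\pi'}),\dots,u^\pi_{c,L}(x_{\pi'})$ consists of entries $h$, followed by zeros once $\pi_c$ and $\pi'_c$ have diverged. So at most one link of each chain is positive at $x_{\pi'}$, and
$$f_{c,i}(x_{\pi'})\le\lambda h=10g\varepsilon. \tag{13}$$

In case (a), $\lambda=V/(4\sqrt L)$. Consecutive links have different owners, so each coordinate $u^\pi_{c,j}$ occurs at most once in $f_{c,i}$. On $\mathbb B$ we get
$$f_{c,i}\le V/2+\lambda(h+\sqrt L)=3V/4+20\varepsilon\le V.$$
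By (13) and convexity, $f_{c,i}\le V$ on all of $C$. This gives (3) and (4).

In case (b), $\mu s\ge3/2>\sqrt2$ on $\mathbb B$. There the links with $j\ge2$ are negative and $\ell_{c,1}\le h$. Thus $f_{c,i}\le V/2$ on $\mathbb B$, except for the owner of the first link, for which the bound is $V/2+10g\varepsilon$. The average of these bounds is $V/2+10\varepsilon\le V$, which gives (3). By (13) and convexity, $f_{c,i}\le V/2+10g\varepsilon\le U$ on $C$, which gives (4).

*An idealized oracle.* Consider an algorithm that makes at most $T\le MgL/64$ queries and outputs a point of $C$. Fix its internal randomness. Queries to the summands $\iota_C$, and queries with $\operatorname{dom}\psi\cap C=\emptyset$, carry no information and can be ignored.

The idealized oracle keeps counters $k_c$, initially zero. On a query to a copy of $f_{c,i}$, it first increases $k_c$ by one if $k_c<L$ and $o_{c,k_c+1}=i$. We call this a *discovery*. It then answers for the function obtained from $f_{c,i}$ by omitting all links with $j>k_c$.

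The *history* records the queries, which of them were discoveries, and the first $k_c$ letters of each $\pi_c$. It determines all idealized answers given so far. Specifying a history amounts to fixing the first $k_c$ letters and owners of each chain and excluding some values of $o_{c,k_c+1}$. Hence, given the history and $k_c<L$:

- letter number $k_c+1$ of $\pi_c$ is uniform on $\{1,\dots,J\}$;
- $o_{c,k_c+1}$ is uniform on those of its $g-1$ admissible values that have not been queried in chain $c$ since its last discovery (or since the start).

*There are few discoveries.* Call a query to chain $c$ *early* if fewer than $(g-1)/2$ queries to this chain have been made since its last discovery (or since the start). An early query is a discovery with conditional probability at most $2/(g-1)$. Every other discovery is preceded by its own block of at least $(g-1)/2$ unsuccessful queries. The expected number of discoveries is therefore at most
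$$4T/(g-1)\le8T/g\le ML/8.$$
By Markov's inequality, with probability at least $3/4$ at least $M/2$ chains end with $k_c<L$.

*The idealized answers are usually the true ones.* Let $w\in C$ be determined by the history. At most $9R^2/\sigma^2$ of its coordinates have modulus at least $\sigma/3$. Each of them can be one of the $u^\pi_{c,j}$ with $j>k_c$ for at most one value of letter number $k_c+1$. Consequently, for a given $c$,
$$|u^\pi_{c,j}(w)|<\sigma/3\qquad\text{for all }j>k_c \tag{14}$$
fails with conditional probability at most $9R^2/(\sigma^2J)$. Choose $J\ge36(T+M)R^2/\sigma^2$. Then, with probability at least $3/4$, (14) holds for each answer in the chain queried, and for the output $\hat x$ in every chain.

Suppose this happens, and let $w$ be the answer to a query to $f_{c,i}$. After the counter is updated, $i$ does not own link $k_c+1$: either there was no discovery, or $i$ owns link $k_c$ and consecutive owners differ. So every omitted link has $j\ge k_c+2$, and (14) gives $\ell_{c,j}(w)<2\sigma/3-\sigma<0$.

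Thus $f_{c,i}$ dominates the truncated function and coincides with it near $w$. The minimizers of $f_{c,i}+\psi$ therefore include $w$ and are among those of the truncated problem. It follows that $w$ is also the true minimizer of least norm, with the same value and subdifferential. By induction, the true and idealized runs coincide.

*The error.* With probability at least $1/2$ both of the preceding events occur. Write $s=s(\hat x)\ge0$. For each chain with $k_c<L$, (14) gives
$$\sum_{j=1}^L\ell_{c,j}(\hat x)=h-u^\pi_{c,L}(\hat x)-L\mu s-\frac h4\ge\frac h2-L\mu s.$$
At least half of the chains are of this kind, so
$$F_0(\hat x)\ge\frac V5s+\frac\lambda{2g}\Big(\frac h2-L\mu s\Big)_+.$$
In case (a) the right side is at least $\lambda h/(4g)=5\varepsilon/2$. In case (b) its minimum over $s\ge0$ is attained at $s=0$ or at $s=h/(6L)$, where it equals $5\varepsilon/2$ and $8\varepsilon/3$ respectively. In both cases $F(\hat x)-F_*\ge5\varepsilon/4$.

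Averaging over the internal randomness shows that there is an instance on which the algorithm fails with probability at least $1/2$. □

## 5 Matching the upper and lower bounds

*Proof of Theorem 2.4.* Put
$$\Phi_1=\Gamma Q^2,\qquad\Phi_2=\sqrt m\,Q,\qquad\Phi_3=\Gamma^{1/3}(mQ)^{2/3}=m^{2/3}\Phi_1^{1/3},$$
so that $\Phi=\min\{\Phi_1,\Phi_2+\Phi_3\}$. The hypotheses give $\Gamma\ge2$ and $Q\ge160$.

*Upper bound.* If $m\le\Phi_1$, then $m\le\Phi_3\le\Phi_1$ and $\Phi_2\le\Phi_1$. Hence $m+\Phi_2+\Phi_3\le4\Phi$. Run the algorithm of Corollary 3.5, and stop it with output $0$ once it has used three times the bound on its expected cost. It succeeds with probability at least $2/3$.

If $m>\Phi_1$, then $\Gamma=U/\varepsilon$ and $\Phi=\Phi_1$. Apply Proposition 3.6 with accuracy $\varepsilon/3$, followed by Markov's inequality.

*Lower bound.* Apply Theorem 4.1(b) with
$$g=\big\lfloor\min\{m,U/(20\varepsilon)\}\big\rfloor,\qquad M=\big\lfloor\min\{m/g,q^2\}\big\rfloor,\qquad L=\big\lfloor(q^2/M)^{1/3}\big\rfloor.$$
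These are admissible and $g\ge\Gamma/40$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
$$MgL\ge\tfrac12\,gM^{2/3}q^{2/3}\ge\tfrac14\min\{g^{1/3}(mq)^{2/3},\ gq^2\}.$$
So $\mathcal N$ is at least a constant multiple of $\min\{\Phi_3,\Phi_1\}$. This suffices if $\Phi_2\le\Phi_3$.

If $\Phi_2>\Phi_3$, then $Q>\Gamma\sqrt m>\sqrt m$. Apply Theorem 4.1(a) with $M=\lfloor\min\{m/2,q^2\}\rfloor$ and $L=\lfloor q/\sqrt M\rfloor$. Now $MgL\ge q\sqrt M$, which is at least a constant multiple of $\min\{\sqrt m\,Q,Q^2\}=\Phi_2\ge\Phi/2$. □

**Corollary 5.1.** *Under the hypotheses of Theorem 2.4, the following hold up to a factor $O(\log(mQ))$.*

*(a) For extended-valued summands ($U=+\infty$), and more generally for $U\ge m\varepsilon$, the complexity has order $\sqrt m\,Q+mQ^{2/3}$.*

*(b) For $U=V=1$ and any fixed ratio $R/r\ge2$, it has the order shown in the table of Section 1.*

*Proof.* Substitute in Theorem 2.4. In (a), $\Gamma=m$ and $\sqrt m\,Q+mQ^{2/3}\le2mQ^2$. □

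## 6 Applications

We check the hypotheses for non-Lipschitz versions of two models from [4]. These examples illustrate the scope of Corollary 3.5 and are not comparisons with specialized solvers.

### 6.1 Location problem with coverage constraints

Minimize $\frac1m\sum_i\omega_i\|x-c_i\|$ over $R\mathbb B$, where $\omega_i>0$, subject to $\|x-c_i\|\le\varrho_i$ for every $i$. Take $A_i=I$ and
$$f_i=\omega_i\|\cdot-c_i\|+\iota_{c_i+\varrho_i\mathbb B}.$$
If $r=\min_i(\varrho_i-\|c_i\|)>0$, then (3) holds with $V=(R+r)\frac1m\sum_i\omega_i$. A proximal step is a radial soft thresholding followed by a truncation. Since the output of Algorithm 3.3 has a finite objective value, it satisfies all $m$ constraints exactly.

### 6.2 Tomography

Minimize $-\frac1m\sum_i\nu_i\log\langle a_i,x\rangle$ over the unit simplex, where $\nu_i>0$ and the vectors $a_i\ge0$ are nonzero. In [4] all entries of $a_i$ are required to be positive. Here they may vanish, so the summands may be infinite on the boundary.

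Translate the barycenter $\bar x$ of the simplex to the origin, and take $R=1$,
$$A_i=\frac{\langle a_i,\cdot\rangle}{\|a_i\|},\qquad f_i(w)=-\nu_i\log\big(\langle a_i,\bar x\rangle+\|a_i\|w\big),\qquad r=\min_i\frac{\langle a_i,\bar x\rangle}{2\|a_i\|}\ge\frac1{2n}.$$
On the simplex $\langle a_i,x\rangle\le n\langle a_i,\bar x\rangle$, so (3) holds with $V=\log(2n)\frac1m\sum_i\nu_i$. Each proximal step solves a scalar quadratic equation. The resulting bound does not depend on the smallest entries of the $a_i$.

## 7 Conclusions

With an interior point in place of Lipschitz continuity, accelerated incremental minimization remains possible for arbitrary proper, convex and lower semicontinuous summands. Theorem 2.4 gives the price. For $m\le\Gamma Q^2$ it is an additional $(\Gamma Q^2/m)^{1/3}$ passes over the summands, spent on finding those that are steep near the solution. Moreau envelopes with individually adapted parameters achieve this. In the worst case, no other prox-function or mirror map can improve on them by more than a logarithm.

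We do not know whether that logarithm is necessary. Our lower bound uses specially constructed feasible sets of very large dimension with $R\ge2r$, so particular sets, or a fixed dimension, may allow smaller bounds. Algorithm 3.3 also uses the bounds $r$, $R$, $V$ and $U$, and it would be useful to estimate them during the run.
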